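\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\tP}{\widetilde{\mathbb P}}
\newcommand{\tE}{\widetilde{\mathbb E}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\Id}{\mathrm{Id}}

\title{Empirical likelihood test for a change-point in a nonlinear model:\\ relative accuracy of the null tail in an optimal range}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the maximally selected profile empirical likelihood ratio for a change in the parameters of a nonlinear regression. The Gumbel limit of Ciuperca and Salloum calibrates such a test at a fixed level. We prove that an explicit approximation of the null tail has vanishing \emph{relative} error far beyond the Gumbel range. Let $m$ be the length of the shortest segment examined. If the envelope of the scores has $p>2$ moments, the approximation holds for thresholds $x=O(m^{1-2/p})$, and this range cannot be enlarged. For a bounded envelope it holds for $x=o(m)$. In particular, skewness does not restrict the range to $o(m^{1/3})$. We also obtain the Gumbel limit under second moments, with the correct centring in every dimension and with $m\to\infty$ arbitrarily slowly. The tail approximation is extended to the epidemic model.
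\end{abstract}

\section{Introduction}

Let the observations follow the nonlinear regression
\begin{equation}\label{model}
Y_i=f(X_i,\beta)+\varepsilon_i,\qquad i=1,\dots,n,\quad \beta\in\cB\subset\R^d .
\end{equation}
Once the whole sample is recorded, one asks whether $\beta$ stayed constant or whether, for some unknown $k$ and some $\beta_1\ne\beta_2$,
\begin{equation}\label{alt}
Y_i=\begin{cases}f(X_i,\beta_1)+\varepsilon_i,& i\le k,\\ f(X_i,\beta_2)+\varepsilon_i,& i>k.\end{cases}
\end{equation}
The empirical likelihood (EL) test computes a likelihood ratio for each $k$ in a range that leaves at least $m$ observations on both sides. It rejects when the maximum $T_n$ is large.

Extreme value limits for this type of statistic were given in \cite{ZLQW} for a sequence of observations, in \cite{LZZ} for linear regression, and by Ciuperca and Salloum \cite[Theorem 3]{CS} for model \eqref{model}. Autoregressions were treated later in \cite{ADL,GN}. For partial sums, Einmahl \cite{E} showed that the underlying Darling--Erd\H os theorem needs slightly more than a finite variance. A finite variance suffices after a change of normalization \cite{E,DE} or after self-normalization \cite{CSW,CHu}; the last two papers also allow some infinite variances. All these are results on convergence in distribution. They concern thresholds of order at most $\log\log n$, and do not give the size of the test when the level tends to zero.

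Tail approximations with small relative error are available for scan statistics in parametric models \cite{SY,FS} and for approximately Gaussian fields \cite{CL,NSY}. When the error law is unknown, one usually relies on Cram\'er-type theorems for standardized or self-normalized sums; see \cite{JSW} and, for maxima of partial sums, the recent paper \cite{LSSX}. Because of skewness, the normal approximation for $m$ terms stops in general at $x=o(m^{1/3})$ on the chi-square scale, however many moments exist. Large and moderate deviations of EL procedures without a change-point were studied on the logarithmic scale in \cite{K,O}.

In this paper we prove that, under the null hypothesis and as $x\to\infty$,
\begin{equation}\label{intro}
\PP(T_n>x)\sim 1-\exp\Big\{-L\,\frac{(x/2)^{d/2}e^{-x/2}}{\Gamma(d/2)}\Big\},
\end{equation}
where $L$ is the length of the range of $\log(k/(n-k))$. The right-hand side is the classical expression for Gaussian data \cite{CH}. What is new is its range of validity for the nonparametric statistic: $x=O(m^{1-2/p})$ under $p$ moments, and $x=o(m)$ in the bounded case (Theorem \ref{main}). This passes $m^{1/3}$ as soon as $p>3$, and it is optimal for every $p>2$ (Theorem \ref{sharp}). Theorem \ref{gumbel} gives the Gumbel limit under second moments for every $d$; the centring used in \cite{CS} is the one for $d=2$.

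A quadratic approximation of the EL ratio, as used in \cite{CS}, is too rough for \eqref{intro}. We use instead the fact, emphasized by Mykland \cite{M}, that the dual form of EL is a true likelihood ratio. We combine it with a change of measure in the spirit of \cite{SY}, the double sum method of Pickands \cite{P}, and a local limit argument of the type used by Stone \cite{St}. Two further points have to be proved: profiling out $\beta$ costs only $o_\PP(1)$ under the changed measure, and large observations do not distort the tail.

Section \ref{s2} treats one change-point and Section \ref{s3} the epidemic model. The lemmas, and the proof of the local estimates used in both sections, are in the Appendix (Section \ref{app}).

\section{Test of a change-point}\label{s2}

\subsection{Hypotheses, notation, assumptions}

We test $H_0$, model \eqref{model} with true parameter $\beta^0$, against \eqref{alt}. All probabilities are computed under $H_0$. The pairs $(X_i,\varepsilon_i)$ are i.i.d., with $\EE[\varepsilon_i\mid X_i]=0$. Dots denote derivatives in $\beta$, $|\cdot|$ is the Euclidean norm or the cardinality of a set, and $\EE[Z;B]=\EE[Z1_B]$. The positive constants $c,C$ may change from line to line. Put
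\[
g_i(\beta)=\dot f(X_i,\beta)[Y_i-f(X_i,\beta)],\qquad g_i=g_i(\beta^0),\qquad
\bar g_S(\beta)=|S|^{-1}\sum_{i\in S}g_i(\beta).
\]
The following assumptions are in force throughout.

\medskip\noindent
\textbf{(A1)} $\cB$ is compact and convex, $\beta^0$ is an interior point, and $\beta^0$ is the only zero of $\EE g_1(\beta)$ in $\cB$.

\noindent
\textbf{(A2)} $f$ is three times differentiable in $\beta$. There is an envelope $G_i=G(X_i,Y_i)\ge1$, with $\EE G^2<\infty$, such that for all $\beta\in\cB$
\[
|g_i|\le G_i,\quad |\dot f(X_i,\beta)|\le G_i,\quad
\|\ddot f(X_i,\beta)\|\,|Y_i-f(X_i,\beta)|\le G_i,\quad \|\ddot g_i(\beta)\|\le G_i^3 .
\]
\textbf{(A3)} The matrices $V=\EE[\dot f\dot f^\top(X_1,\beta^0)]=-\EE\dot g_1(\beta^0)$ and $\Sigma=\EE[g_1g_1^\top]$ are nonsingular.

\medskip
Assumptions (A1)--(A4) of \cite{CS}, with the nondegeneracy used there implicitly, imply ours when $\cB$ is a small closed ball around $\beta^0$. One takes $G=C(1+|\varepsilon|)(1+|\dot f(X,\beta^0)|)$. In that setting $\varepsilon$ is independent of $X$, so $\EE G^p<\infty$ just means that $\varepsilon$ and $\dot f(X,\beta^0)$ have $p$ moments.

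\subsection{Test statistic}

For $S\subset\{1,\dots,n\}$, the EL ratio and its dual form \cite{Ow} are
\begin{align*}
\ell_S(\beta)&=-2\log\sup\Big\{\prod_{i\in S}|S|p_i:\ p_i\ge0,\ \sum_{i\in S}p_i=1,\ \sum_{i\in S}p_ig_i(\beta)=0\Big\}\\
&=2\sup_{\lambda\in\R^d}\sum_{i\in S}\log(1+\lambda^\top g_i(\beta)),
\end{align*}
with $\sup\emptyset=0$ and $\log y=-\infty$ for $y\le0$. The profile ratio for a common parameter on $I$ and on its complement is
\[
W_I=\inf_{\beta\in\cB}\,[\ell_I(\beta)+\ell_{I^c}(\beta)].
\]
For $I_k=\{1,\dots,k\}$, this is $\inf_\beta[-2\log\mathcal R'_{0,nk}(\beta)]$ in the notation of \cite{CS}. That paper goes on to impose a linear relation between the two multipliers. We keep the ratio itself, and return to the simplified version in Remark \ref{plug}. For integers $m_1,m_2\le n/3$ with $m=\min(m_1,m_2)\to\infty$, let
\[
T_n=\max_{m_1\le k\le n-m_2}W_{I_k},\qquad L=\log\frac{(n-m_1)(n-m_2)}{m_1m_2},\qquad
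\Lambda_n(x)=L\,\frac{(x/2)^{d/2}e^{-x/2}}{\Gamma(d/2)} .
\]

\subsection{Asymptotic behaviour of the test statistic}

\subsubsection{Local behaviour at a high level}

An \emph{arc} is a set $I$ of consecutive indices modulo $n$. Its \emph{size} is $k(I)=\min(|I|,|I^c|)$. Let $a^I\in\R^n$ be the unit vector with zero sum that is constant and positive on $I$ and constant on $I^c$. Explicitly, with $\nu=|I||I^c|/n$,
\[
a_i^I=\sqrt\nu/|I|\quad(i\in I),\qquad a_i^I=-\sqrt\nu/|I^c|\quad(i\notin I).
\]
For a level $h=h_n\to\infty$, put $\Psi=h^{d/2-1}e^{-h}/\Gamma(d/2)$. The \emph{cell} $\cC_\delta(I)$ is the set of arcs $I'$ with $|I\triangle I'|\le\delta k(I)/h$.

\begin{proposition}\label{prop}
Consider a family of arcs such that, for every $\epsilon>0$,
\begin{equation}\label{adm}
\sqrt{hj}\;\EE\big[G+\sqrt{h/n}\,G^2;\ G>\epsilon\sqrt{j/h}\big]\to0
\end{equation}
for $j=n$ and uniformly over the sizes $j$ of these arcs. There are random variables $M_I$ with the following properties, uniformly over the family, for each fixed $y\in\R$.

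(i) $\PP(M_I>h+y)\sim e^{-y}\Psi$. Suppose that the arcs $J_0=I,J_1,\dots,J_q$ satisfy $2h|a^{J_j}-a^{J_l}|^2\to\varrho_{jl}<\infty$. Then, given $M_I>h+y$, the vector $(M_{J_j}-M_I)_j$ converges in law to $(N_j-\varrho_{0j}/2)_j$. Here $N$ is centred Gaussian, $N_0=0$ and $\EE(N_j-N_l)^2=\varrho_{jl}$.

(ii) $\PP(M_I>h+y,\ M_J>h+y)\le C\Psi\exp\{-ch(1-|\langle a^I,a^J\rangle|)\}$.

(iii) $\PP(M_I>h,\ W_I\le2h)=o(\Psi)$. Moreover, for fixed $0<\eta\le1$ and $0<\delta\le c\eta$,
\[
\PP\Big(\max_{I'\in\cC_\delta(I)}W_{I'}>2h,\ M_I\le h-\eta\Big)\le\big(Ce^{-c\eta^2/\delta}+o(1)\big)\Psi,
\]
where $c,C$ do not depend on $\eta,\delta$.

(iv) If $h\sum_{i\notin O}(a_i^I)^2\to0$, then $\{M_I>h+y\}$ differs by a set of probability $o(\Psi)$ from an event determined by the observations with index in $O$.

(v) For each neighbourhood $\cB_0$ of $\beta^0$, $\PP(M_I>h,\ \inf_{\beta\in\cB\setminus\cB_0}\ell_S(\beta)\le2h)=o(\Psi)$ for $S=I$ and for $S=I^c$.
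\end{proposition}

The proof is given in the Appendix.

\subsubsection{Relative accuracy of the tail under $H_0$}

\begin{theorem}\label{main}
Let $x=x_n\to\infty$ satisfy $x=o(m)$ and
\begin{equation}\label{lind}
x\,\EE\big[G^2;\ G>\epsilon\sqrt{m/x}\big]\to0\qquad\text{for every }\epsilon>0 .
\end{equation}
Then
\[
\frac{\PP(T_n>x)}{1-\exp\{-\Lambda_n(x)\}}\longrightarrow1 .
\]
In particular, this holds for $x=O(m^{1-2/p})$ if $\EE G^p<\infty$ with $p>2$, and for $x=o(m)$ if $G$ is bounded.
\end{theorem}

\begin{proof}
The left-hand side of \eqref{lind} is at most $\epsilon^{2-p}x^{p/2}m^{1-p/2}\EE[G^p;G>\epsilon\sqrt{m/x}]$, and it is eventually zero if $G$ is bounded. This proves the last sentence.

Put $h=x/2$ and $\Lambda=\Lambda_n(x)=Lh\Psi$. For $m\le j\le n$, the left-hand side of \eqref{adm} is at most $(1+1/\epsilon)h\EE[G^2;G>\epsilon\sqrt{m/h}]$. So Proposition \ref{prop} applies to all arcs of size at least $m$.

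It suffices to treat bounded $\Lambda$. Indeed, if $\Lambda\to\infty$ along a subsequence, we can increase $m_1,m_2$ until $\Lambda$ converges to any prescribed positive constant. This preserves \eqref{lind} and decreases $T_n$, so the bounded case gives $\PP(T_n>x)\to1$.

\emph{Step 1: a grid.} With $\sigma_k=\log(k/(n-k))$ we have $\langle a^{I_k},a^{I_l}\rangle=e^{-|\sigma_k-\sigma_l|/2}$. Since $m/h\to\infty$, there is a grid $\cG$ of integers spanning $[m_1,n-m_2]$ whose consecutive values of $\sigma$ are $(1+o(1))\delta/(2h)$ apart. Then $|\cG|\sim2hL/\delta$, and the cells $\cC_\delta(I_k)$, $k\in\cG$, cover all the splits. Write $P_y=\PP(\max_{k\in\cG}M_{I_k}>h+y)$. By (iii),
\begin{equation}\label{sandwich}
P_0-o(\Lambda)\le\PP(T_n>2h)\le P_{-\eta}+\big(C\delta^{-1}e^{-c\eta^2/\delta}+o(1)\big)\Lambda .
\end{equation}
For a two-sided standard Brownian motion $B$, let
\[
\vartheta_\delta=\PP\big(B(j\delta)<|j|\delta/2\text{ for all integers }j\ne0\big).
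\]
It is classical that $\vartheta_\delta=\exp\{-2\sum_{j\ge1}j^{-1}\PP(B(1)>\sqrt{j\delta}/2)\}$ and that $2\vartheta_\delta/\delta\to1$ as $\delta\to0$; this ratio is the quantity $\nu(\sqrt\delta)$ of \cite{S}. We shall prove that
\begin{equation}\label{grid}
P_y=1-\exp\{-e^{-y}\Psi\vartheta_\delta|\cG|\}+o(\Lambda).
\end{equation}
The theorem then follows from \eqref{sandwich} on letting $n\to\infty$, $\delta\to0$ and $\eta\to0$, in this order.

\emph{Step 2: blocks of polynomial size.} Let $\cG'$ be a block of consecutive grid points with $|\cG'|\to\infty$ and $|\cG'|\le h^C$. Call a point a peak if $M$ exceeds $h+y$ there and is at least as large as at the points of $\cG'$ within $R$ steps. Call the peak strict if these comparisons are strict. By (i), at a point more than $R$ steps from the ends of the block, both events have probability
\[
(1+o(1))\,e^{-y}\Psi\;\PP\big(B(j\delta)<|j|\delta/2,\ 0<|j|\le R\big).
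\]
The other points contribute $O(R\Psi)$ in total. An exceedance in $\cG'$ implies a peak, which gives an upper bound. For the lower bound, apply Bonferroni's inequality to the strict peaks. Two of them are more than $R$ steps apart, so by (ii) the sum over pairs is at most
\[
C\Psi|\cG'|\Big(\sum_{j>R}e^{-c\delta j}+|\cG'|e^{-ch}\Big).
\]
Letting $n\to\infty$ and then $R\to\infty$, we obtain
\begin{equation}\label{block}
\PP\Big(\max_{k\in\cG'}M_{I_k}>h+y\Big)\sim e^{-y}\Psi\vartheta_\delta|\cG'| .
\end{equation}
The right-hand side tends to zero. This proves \eqref{grid} when $L\le h^2$.

\emph{Step 3: $L>h^2$.} Remove the points with $|\sigma_k|\le h$. Cut the remaining range into blocks of $\sigma$-length $h$, separated by gaps of $\sigma$-length $\sqrt h$. Only $o(|\cG|)$ points lie outside complete blocks, and by (i) they contribute $o(\Lambda)$.

For a point $k<n/2$ of a block, take $O=(k/h^2,k]$. Then $\sum_{i\notin O}(a_i^{I_k})^2\le h^{-2}+k/n=o(1/h)$. For $k>n/2$ take the mirror image. Sets $O$ from different blocks are disjoint. By (iv), at a total cost $o(\Lambda)$, the exceedance events of the blocks can be replaced by independent events. Their probabilities satisfy \eqref{block} uniformly, and \eqref{grid} follows.
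\end{proof}

\begin{corollary}
Let $\EE G^p<\infty$ with $p>2$. Let the level $\alpha=\alpha_n\le1/2$ satisfy $L/\alpha\to\infty$ and $\log(L/\alpha)=O(m^{1-2/p})$. If $x_\alpha$ is the largest root of $\Lambda_n(x)=-\log(1-\alpha)$, the test with critical region $\{T_n>x_\alpha\}$ has size $\alpha(1+o(1))$.
\end{corollary}

Indeed, $x_\alpha\sim2\log(L/\alpha)$. The next theorem shows that the range cannot be enlarged by any unbounded factor, even for a change in the mean with symmetric errors.

\begin{theorem}\label{sharp}
Let $p>2$ and $\omega_n\to\infty$ with $\omega_n\le\log n$. Take $f(X,\beta)=\beta$, $\cB=[-1,1]$, $\beta^0=0$, $m_1=m_2=\lfloor n/4\rfloor$ and $x_n=\omega_nm^{1-2/p}$. There is a symmetric error law with $\EE|\varepsilon|^p<\infty$ such that
\[
\limsup_{n\to\infty}\ \PP(T_n>x_n)/\Lambda_n(x_n)=\infty .
\]
\end{theorem}

\begin{proof}
Put $h=x_n/2$, $\Lambda=\Lambda_n(x_n)$ and $\rho_n=n^{1/p}\omega_n^{-1/4}$. Then $\rho_n\sqrt{h/n}\to\infty$.

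\emph{Step 1: one outlier.} Let $Y_2,\dots,Y_n$ have a fixed bounded law with mean zero and variance $v>0$. Let $Y_1=\pm\rho_n$, with an independent fair sign. We claim that $\PP(T_n>2h)/\Lambda\to\infty$.

Fix $s>0$. By Theorem \ref{main}, with probability $(e^s+o(1))\Lambda$ one of the splits $(I,J)$ of $\{2,\dots,n\}$ induced by $T_n$ has $W_I>2(h-s)$. By Hoeffding's inequality, outside an event of probability $o(\Lambda)$, the means of all these segments are $O(\sqrt{h/n})$ and their second moments are $v+o(1)$. The data are bounded, so Taylor's formula then shows the following for $\beta=O(\sqrt{h/n})$ and $S=I,J$. The multiplier of $\ell_S(\beta)$ is $(1+o(1))(\bar Y_S-\beta)/v$, and
\[
\ell_S(\beta)=(1+o(1))|S|(\bar Y_S-\beta)^2/v .
\]
Let $D=\bar Y_I-\bar Y_J$. Evaluation at the pooled mean gives $|I||J|D^2/(nv)\ge(2-o(1))h$. Hence $|J|D^2/v\ge(8/3-o(1))h$.

If $|\beta-\bar Y_J|\ge0.9|D|$, convexity of $\ell_J$ gives $\ell_J(\beta)>2.1h$. For all other $\beta$, the multiplier of $\ell_I(\beta)$ has the sign of $D$ and modulus at least $c\sqrt{h/n}$. With conditional probability $1/2$, $Y_1$ also has the sign of $D$. Adding it to $I$ then raises $\ell_I(\beta)$ by at least $2\log(1+c\sqrt{h/n}(\rho_n-1))$, which eventually exceeds $2s$. Thus $\liminf\PP(T_n>2h)/\Lambda\ge e^s/2$, and the claim follows.

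\emph{Step 2: the error law.} Let $\mu_0$ be uniform on $\{\pm1\}$ and $\mu_j$ uniform on $\{\pm\rho_{n_j}\}$. Take the law proportional to $\mu_0+\sum_{j\ge1}n_j^{-1}\mu_j$. Starting from $n_0=1$, choose $n_j\ge2n_{j-1}$ so large that $\omega_{n_j}^{-p/4}\le2^{-j}$, and that the ratio of Step 1 is at least $j$ for $n=n_j$ and the normalized mixture of $\mu_0,\dots,\mu_{j-1}$. The first requirement gives $\EE|\varepsilon|^p<\infty$.

For $n=n_j$, with probability at least $c$, exactly one of the first $m$ observations comes from $\mu_j$ and all other observations come from earlier components. Since $T_n$ is symmetric in the first $m$ observations, $\PP(T_n>x_n)\ge cj\Lambda$.
\end{proof}

\subsubsection{The Gumbel limit under second moments}

Let $A(y)=\sqrt{2\log y}$ and $D_d(y)=2\log y+\frac d2\log\log y-\log\Gamma(d/2)$. The next result does not require \eqref{lind}.

\begin{theorem}\label{gumbel}
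If $m\to\infty$ and $L\to\infty$, then for all $t\in\R$
\[
\PP\big(A(L)T_n^{1/2}\le t+D_d(L)\big)\to\exp(-e^{-t}).
\]
\end{theorem}

\begin{proof}
The threshold for $T_n$ is $2h$, where $h=\log L+\frac d2\log\log L-\log\Gamma(d/2)+t+o(1)$. Thus $\Lambda_n(2h)\to e^{-t}$. The limit is continuous in $t$, so errors $o_\PP(1)$ in $T_n$ are harmless. We write the argument for $k\le n/2$; the other half is symmetric. By the uniform strong law, applied forwards and backwards, the averages used below are close to their expectations on all the segments $I_k,I_k^c$ simultaneously, with probability tending to one.

\emph{Step 1: two rough bounds.} Choose $K$ such that $\EE[g_1g_1^\top;G\le K]$ is positive definite, and use $\log(1+y)\le y-\frac14y^21_{\{|y|\le1\}}$. For small $\lambda$, for $\beta$ near $\beta^0$ and for $S=I_k,I_k^c$, we get
\[
\sum_{i\in S}\log(1+\lambda^\top g_i(\beta))\le|S|\big(|\lambda||\bar g_S(\beta)|-c|\lambda|^2\big).
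\]
By concavity, the maximizer $\lambda_S(\beta)$ and the maximum satisfy
\begin{equation}\label{rough}
|\lambda_S(\beta)|\le C|\bar g_S(\beta)|,\qquad \ell_S(\beta)\le C|S||\bar g_S(\beta)|^2 .
\end{equation}
Next, over any $N\ge2$ prescribed dyadic ranges $[2^j,2^{j+1})$ of $k$,
\begin{equation}\label{dyadic}
\max_k\sqrt k\,|\bar g_{I_k}(\beta^0)|=O_\PP(\log N).
\end{equation}
To see this, replace $g_i$ by $g_i1_{\{G_i\le\sqrt i\}}$. Almost surely only finitely many terms change, and the first $k$ means add up to $O(\sqrt k)$. Bernstein's maximal inequality bounds by $Ce^{-cr}$ the probability that the normalized sums exceed $r$ in one range.

\emph{Step 2: discarding a few scales.} We set aside sparse exceptional scales, as is done for partial sums in \cite{E,DE}. Discard the ranges that meet $(ne^{-h},n/2]$, and those with $2^{j/2}\EE[G;G>2^{j/2}/h]>1/h$. Since
\[
\sum_j2^{j/2}\EE[G;G>2^{j/2}/h]\le Ch\,\EE G^2,
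\]
only $O(h^2)$ ranges are discarded. Kolmogorov's inequality gives $\max_k|\bar g_{I_k^c}(\beta^0)|=O_\PP(n^{-1/2})$. So, by \eqref{rough} and \eqref{dyadic}, the maximum of $W_{I_k}$ on the discarded ranges is $O_\PP(\log^2h)=o_\PP(h)$. The retained $k$ satisfy \eqref{adm} with $j=k$. They form $O(h^2)$ intervals of total $\sigma$-length $L-O(h^2)$, counting both halves.

\emph{Step 3: removing the profile.} Let $W^\circ$ be the statistic with $\cB$ replaced by a small closed ball $\cB_0$ around $\beta^0$. We show that, uniformly over the retained $k$,
\begin{equation}\label{reduce}
\min(W^\circ_{I_k},3h)=\min(\ell_{I_k}(\beta^0),3h)+o_\PP(1).
\end{equation}
Let $\beta,\beta'$ lie within $h^2/\sqrt n$ of $\beta^0$. By Step 1, $\lambda=\lambda_{I_k}(\beta)=O_\PP(h/\sqrt k)$ and $\ell_{I_k}(\beta)=O_\PP(h^2)$. Put $d_i=\lambda^\top(g_i(\beta')-g_i(\beta))$ and $s=2\sum_{i\le k}|d_i|=O_\PP(h^3e^{-h/2})$. For $0<s<1$, concavity gives
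\[
\log\big(1+(1-s)\lambda^\top g_i(\beta')\big)\ge(1-s)\log(1+\lambda^\top g_i(\beta))+s\log(1-|d_i|/s).
\]
Hence $\ell_{I_k}(\beta')\ge(1-s)\ell_{I_k}(\beta)-2s$, which is also true for $s=0$. By symmetry,
\begin{equation}\label{flat}
\sup_{|\beta-\beta^0|\le h^2/\sqrt n}|\ell_{I_k}(\beta)-\ell_{I_k}(\beta^0)|=o_\PP(1).
\end{equation}
At $\beta=\beta^0+V^{-1}\bar g_{I_k^c}(\beta^0)$ we have $\bar g_{I_k^c}(\beta)=o_\PP(n^{-1/2})$, so $\ell_{I_k^c}(\beta)=o_\PP(1)$ by \eqref{rough}.

It remains to consider $\beta=\beta^0+re\in\cB_0$ with $|e|=1$ and $r\ge h^2/\sqrt n$. Define
\[
\psi_i=-e^\top g_i+\int_0^r\min\{-e^\top\dot g_i(\beta^0+se)e,\,K\}\,ds\ \le\ -e^\top g_i(\beta).
\]
By (A2) the integrand is at least $-G_i$, so $|\psi_i|\le CG_i$. For $K$ large and $\cB_0$ small, positivity of $V$ shows that the average of $\psi_i$ over $I_k^c$ is at least $cr$. Take $\lambda=-e/\sqrt n$ and recall that $\max_iG_i=o_\PP(\sqrt n)$. We obtain $\ell_{I_k^c}(\beta)\ge ch^2-O_\PP(1)$, and \eqref{reduce} follows.

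\emph{Step 4: enlarging the sample.} Condition \eqref{adm} may fail for $j=n$. Insert independent observations in the middle of the sample until its length $n'$ satisfies $\EE[G^2;G>\sqrt{n'}/h]\le h^{-2}$. Keep the same retained initial and final segments. For the enlarged sample, \eqref{adm} holds in full, and \eqref{reduce} holds with the same variables $\ell_{I_k}(\beta^0)$. Since $L/h^3\to\infty$, the proof of Theorem \ref{main} applies to its retained splits.

Apply that proof first with the parameter set $\cB_0$. With \eqref{reduce}, it shows that the maximum of $\ell_S(\beta^0)$ over the retained short segments $S$ exceeds $2h$ with limiting probability $1-\exp(-e^{-t})$. Since $W\le W^\circ$, this bounds $\limsup\PP(T_n>2h)$ from above.

Now apply it with $\cB$, and use Proposition \ref{prop}(v) at the grid points. With at least the same limiting probability, some retained split has $W>2h$ in the enlarged sample, while its short segment $S$ has $\ell_S>2h$ outside $\cB_0$. By \eqref{reduce} for both samples, this split has $W\ge2h-o_\PP(1)$ in the original sample. This gives the matching lower bound.
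\end{proof}

\begin{remark}\label{plug}
The simplified criterion of \cite{CS} is
\[
T_{nk}(\lambda,\beta)=2\sum_{i\le k}\log\Big(1+\frac nk\lambda^\top g_i(\beta)\Big)+2\sum_{i>k}\log\Big(1-\frac n{n-k}\lambda^\top g_i(\beta)\Big).
\]
Theorem \ref{gumbel} also holds for $\max_k\sup_\lambda T_{nk}(\lambda,\hat\beta)$, for any $\sqrt n$-consistent estimator $\hat\beta$. Indeed, the supremum is at most $\ell_{I_k}(\hat\beta)+\ell_{I_k^c}(\hat\beta)$, so Step 2 applies. For retained $k$, the second sum is at most $2n|\lambda||\bar g_{I_k^c}(\hat\beta)|$, and the argument of Step 1 confines $n\lambda/k$ to a ball of radius $O_\PP(h/\sqrt k)$. On this ball the second sum is $O_\PP(h\sqrt{k/n})=o_\PP(1)$, and we conclude by \eqref{flat}.

The quantity $\log u(n)$ of \cite{CS} equals $L+O(1)$, and the centring function used there is $D_2$. For $d\ne2$ it must be replaced by $D_d$.
\end{remark}

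\section{Extension to the epidemic model}\label{s3}

Under the epidemic alternative, the parameter takes a second value on an unknown interval $(s,t]$ and then returns to the first. EL tests for this problem were considered in \cite{NPG} and in \cite[Section 3]{CS}; the latter gives no null distribution. For standardized increments of a random walk, the Gaussian case is treated in \cite{SV,SA}, and \cite{KW} shows that without trimming the limit depends on the noise law. Let
\[
U_n=\max\{W_{(s,t]}:\ 0\le s<t\le n,\ m\le t-s\le n-m\}.
\]

\begin{theorem}\label{epi}
Let $n/m\to\infty$, and let $x\to\infty$ satisfy $x=o(m)$ and \eqref{lind}. Then
\[
\PP(U_n>x)\sim1-\exp\Big\{-\frac nm\,\frac{(x/2)^{d/2+1}e^{-x/2}}{\Gamma(d/2)}\Big\}.
\]
\end{theorem}

\begin{proof}
Put $h=x/2$ and $\Lambda=h^2\Psi n/m$. As before, by increasing $m$ we may assume that $\Lambda$ is bounded. Fix $K>1$.

\emph{Long intervals.} By (i) and (iii), a cell of small fixed width contains an exceedance with probability $O(\Psi)$. The intervals of length at most $n/2$ and of size in $[k,2k]$ are covered by $O(h^2n/k)$ cells. Those of length above $n/2$ and of size in $[k,2k]$ are covered by $O(h^2)$ cells. Summing over dyadic $k$, the intervals longer than $Km$ contribute
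\[
O(\Lambda/K)+O(h^2\Psi\log(n/m))=O(\Lambda/K)+o(\Lambda).
\]

\emph{Lengths in $[m,Km]$.} Let $\cG$ consist of these intervals with both end points on the lattice of mesh $\lfloor\delta m/(2h)\rfloor$. Their cells $\cC_{2\delta}$ cover all intervals with such lengths. So \eqref{sandwich} holds for this family, with $K\delta^{-2}$ in place of $\delta^{-1}$.

The vectors $a^I,a^J$ have opposite signs on $I\triangle J$, and $\langle a^I,a^J\rangle\ge-o(1)$. Therefore $1-|\langle a^I,a^J\rangle|\ge c|I\triangle J|/(Km)$. For $I=(s,t]$ and $J=(s',t']$ we also have $|I\triangle J|\ge\min(m,|s-s'|+|t-t'|)$. Hence the sum over pairs in Step 2 of the proof of Theorem \ref{main} is again negligible for families of size at most $h^C$.

If $I,J$ are a bounded number of grid steps apart and $|I|=k$, then $2h|a^I-a^J|^2\sim2h|I\triangle J|/k$. The limit field in (i) is thus the sum of two independent two-sided random walks with step variance $\delta m/k$, one for each end point. It is maximal at the origin exactly when both walks are. So \eqref{block} holds with $\sum_{I\in\cG'}\vartheta^2_{\delta m/|I|}$ in place of $\vartheta_\delta|\cG'|$.

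If $n/m\le h^2$, take $\cG'=\cG$. Otherwise cut $\{1,\dots,n\}$ into segments of length $\lceil hm\rceil$, and let a block consist of the grid intervals inside one complete segment. Only $o(|\cG|)$ intervals are left out. Part (iv) applies with $O=I$, since $\sum_{i\notin I}(a_i^I)^2=|I|/n\le K/h^2$, and makes the blocks independent at a cost $o(\Lambda)$. In both cases,
\[
\PP\Big(\max_{I\in\cG}M_I>h+y\Big)=1-\exp\Big\{-e^{-y}\Psi\sum_{I\in\cG}\vartheta^2_{\delta m/|I|}\Big\}+o(\Lambda).
\]
Finally, $\vartheta_\rho\sim\rho/2$ as $\rho\to0$, and
\[
\Psi\sum_{I\in\cG}\Big(\frac{\delta m}{2|I|}\Big)^2\sim\Psi h^2n\int_m^{Km}\frac{dk}{k^2}=(1-1/K)\Lambda .
\]
Let $n\to\infty$, $\delta\to0$, $\eta\to0$ and $K\to\infty$, in this order.
\end{proof}

\begin{corollary}
Let $N=n/m\to\infty$. Suppose that $\EE G^p<\infty$ with $p>2$ and $m\ge c(\log n)^{p/(p-2)}$, or that $G$ is bounded and $m/\log n\to\infty$. Then for all $t\in\R$
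\[
\PP\big(U_n/2\le\log N+(d/2+1)\log\log N-\log\Gamma(d/2)+t\big)\to\exp(-e^{-t}).
\]
\end{corollary}

\section{Appendix}\label{app}

We prove Proposition \ref{prop}. Uniformity is obtained by treating an arbitrary sequence of arcs. We have $W_{I^c}=W_I$ and $a^{I^c}=-a^I$, and we shall set $M_{I^c}=M_I$. So let $|I|=k\le n/2$, and write $a=a^I$.

A linear change of $g$ and an affine change of $\beta$ do not alter $W_I$. After multiplying $G$ by a constant, we may therefore assume that
\[
\beta^0=0,\quad \EE g_ig_i^\top=-\EE\dot g_i(0)=\Id,\quad |g_i|\le G_i,\quad\|\dot g_i(\beta)\|\le G_i^2,\quad\|\ddot g_i(\beta)\|\le G_i^3 .
\]
By (A1) and (A3), $|\EE g_i(\beta)|\ge c_0|\beta|$ on $\cB$ for some $c_0>0$.

We use Bernstein's inequality in its maximal form. For independent centred variables bounded by $b$, with total variance at most $v$, some partial sum exceeds $r$ with probability at most $\exp\{-r^2/(2v+2br/3)\}$. An event is called \emph{negligible} if its probability is $O(e^{-2h})$.

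\medskip\noindent\textbf{Truncation.}
Put $w_i=k^{-1/2}$ for the indices within cyclic distance $k$ of $I$, and $w_i=n^{-1/2}$ for the others. Then $w_i\ge\max(|a_i|,n^{-1/2})$ and $\sum w_i^2\le4$. Let $\tau_i=\sqrt h\,w_iG_i$. Since $G\ge1$, \eqref{adm} implies $k/h\to\infty$. It also allows us to choose $\epsilon=\epsilon_n\to0$, the same for all arcs, such that $\epsilon\sqrt{k/h}\to\infty$ and
\begin{equation}\label{eps}
\epsilon^{-1}\sum_i\EE\big[\tau_i(1+\sqrt{h/n}\,G_i);\ \tau_i>\epsilon\big]\to0 .
\end{equation}
The event $\Omega_I=\{\max_i\tau_i\le\epsilon\}$ has probability tending to one. Under $\tP=\PP(\cdot\mid\Omega_I)$ the observations are independent, and \eqref{eps} gives
\begin{equation}\label{bias}
\sqrt h\sum_iw_i|\tE g_i|\to0,\qquad \frac h{\sqrt n}\sum_iw_i\|\tE\dot g_i(0)+\Id\|\to0 .
\end{equation}
Also, $\tE\phi(X_i,Y_i)\to\EE\phi$ uniformly in $i$, for each fixed $\phi$ with $|\phi|\le CG^2$. When finitely many arcs are involved, $\tP$ is conditioned on all their events $\Omega$. These facts then remain true, and \eqref{bias} holds with the largest of their weights $w_i$.

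\medskip\noindent\textbf{The dual function.}
Let
\[
F(u,v,b)=\sum_i\log\big(1+(a_iu+v/\sqrt n)^\top g_i(b/\sqrt n)\big),\qquad Z(u)=F(u,0,0).
\]
For $I'\in\cC_1(I)$, define $F'$ in the same way, giving to the indices of $I'$ the value that $a$ takes on $I$, and to the other indices the value that it takes on $I^c$. Since $(u,v)$ parametrizes all pairs of multipliers, $W_{I'}/2=\inf_b\sup_{u,v}F'$. The difference $F'-F$ is a sum over at most two runs of indices adjacent to the end points of $I$. For $I'\in\cC_\delta(I)$, these runs lie in a fixed set $\mathcal N_\delta$ with $\sum_{i\in\mathcal N_\delta}w_i^2\le4\delta/h$.

\begin{lemma}\label{reg}
There are a constant $K\ge1$ and an event $\cE$, whose complement is negligible under $\tP$, on which the following hold for all $I'\in\cC_1(I)$, with deterministic $o(\cdot)$ terms.

(a) $|\nabla F(0)|\le K\sqrt h$ and $\nabla F'(0)=\nabla F(0)+o(\sqrt h)$.

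(b) On the ball of radius $20K\sqrt h$, the Hessian of $F'$ is within $o(1)$ of the Hessian of $-\frac12|u|^2-\frac12|v|^2-v^\top b$.

(c) $\ell_S(\beta)\ge3h$ for $S\in\{I,I^c\}$ and $|\beta|\ge K\sqrt{h/|S|}$.
\end{lemma}

\begin{proof}
(a) We have $\nabla F(0)=(\sum a_ig_i,\ n^{-1/2}\sum g_i,\ 0)$. Its first two blocks have mean $o(1)$, joint covariance $\Id+o(1)$ and summands $O(\epsilon/\sqrt h)$. The differences $\nabla F'(0)-\nabla F(0)$ are built from partial sums with mean $o(1)$, variance $O(1/h)$ and summands of the same order. Apply Bernstein's inequality.

(b) On the ball, the multipliers $\lambda_i$ are $O(\sqrt h\,w_i)$ and $\beta=O(\sqrt{h/n})$. So $|\lambda_i|G_i$ and $|\beta|G_i$ are $O(\epsilon)$. Differentiation shows that, up to an error $O(\epsilon\sum w_i^2G_i^2+\sum_{\mathcal N_1}w_i^2G_i^2)$, the blocks $uu,uv,vv,ub,vb,bb$ of the Hessian are
\[
-\sum a_i^2g_ig_i^\top,\quad -\sum\frac{a_ig_ig_i^\top}{\sqrt n},\quad-\sum\frac{g_ig_i^\top}n,\quad\sum\frac{a_i\dot g_i(0)}{\sqrt n},\quad\sum\frac{\dot g_i(0)}n,\quad0 .
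\]
In all these sums, including those in the error, the summands and the total variance are $O(\epsilon^2/h)$. A deviation $\sqrt\epsilon$ from the mean thus has probability at most $Ce^{-ch/\epsilon}$. The means have the required limits because $\sum a_i=0$ and $\sum a_i^2=1$.

(c) On $S$ we have $\sqrt{h/|S|}\,G_i\le2\epsilon$. As in (b), for each fixed $\phi$ with $|\phi|\le CG^2$, the average of $\phi$ over $S$ is $\EE\phi+o(1)$ outside a negligible event. Apply this to $G^2$, to $\dot g(\beta)$ on a finite $r$-net of $\cB$, and to $\sup_{|\beta-\beta'|\le r}\|\dot g(\beta)-\dot g(\beta')\|$, whose mean tends to zero with $r$. For small $r$, the derivatives of $\bar g_S$ and $\EE g_1$ then differ by at most $c_0/4$ on $\cB$. Also $|\bar g_S(0)|\le C\sqrt{h/|S|}$ outside a negligible event. For large $K$, we get $|\bar g_S(\beta)|\ge c_0|\beta|/2$ on the stated range.

Take $\lambda$ in the direction of $\bar g_S(\beta)$, with $|\lambda|=4h/(c_0|S||\beta|)$. Then
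\[
\sum_{i\in S}\lambda^\top g_i(\beta)\ge2h,\qquad|\lambda^\top g_i(\beta)|\le C(K^{-1}+\epsilon)\sqrt{h/|S|}\,G_i .
\]
For large $K$, the squares add up to at most $h/2$. Use $\log(1+y)\ge y-y^2$ for $|y|\le1/2$.
\end{proof}

We now define
\[
M=M_I=\max_{|u|\le2K\sqrt h}Z(u)\ \text{ on }\Omega_I,\qquad M_I=0\ \text{ off }\Omega_I .
\]
Write $(\xi,\zeta,\kappa)=\nabla F(u,0,0)$ and $(\xi',\zeta',\kappa')=\nabla F'(u,0,0)$. On $\cE$, the maximizer is $\hat u=\sum a_ig_i+o(\sqrt h)$, which is an interior point, and $M=|\hat u|^2/2+o(h)$. Moreover, for $|u|\le2K\sqrt h$,
\begin{equation}\label{Mexp}
\xi=(\Id+o(1))(\hat u-u),\qquad M=Z(u)+(\tfrac12+o(1))|\xi|^2 .
\end{equation}
Put also $H'=\min_{|b|\le2K\sqrt h}\ \max_{|(u,v)|\le10K\sqrt h}F'(u,v,b)$.

\begin{lemma}\label{saddle}
On $\cE$, we have $F'(u,v,b)<-h$ for $|b|\le2K\sqrt h$ and $|(u,v)|=10K\sqrt h$. Moreover $W_{I'}/2\le H'\le M+o(h)$, and for $|u-\hat u|\le1$,
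\begin{align}
H'&\le F'(u,0,0)+\tfrac12|\xi'|^2+\kappa'^\top\zeta'+o(|\xi'|^2+|\zeta'|^2),\label{up}\\
W_I/2&\ge\min\big\{3h/2,\ M-|\kappa||\zeta|-|\kappa|^2-o(1+|\zeta|^2)\big\}.\label{low}
\end{align}
\end{lemma}

\begin{proof}
At $(0,0,b)$ the function $F'$ vanishes, and its gradient in $(u,v)$ has norm at most $4K\sqrt h$. On the sphere it is therefore at most $(40-50+o(1))K^2h<-h$. By concavity, $W_{I'}/2\le H'$.

By Lemma \ref{reg}(b),
\begin{align*}
F'(u+s,v,b)={}&F'(u,0,0)+\xi'^\top s+(\zeta'-b)^\top v+\kappa'^\top b-\tfrac12|s|^2-\tfrac12|v|^2\\
&+o(|s|^2+|v|^2+|b|^2).
\end{align*}
Take $b=\zeta'$, which has norm at most $2K\sqrt h$, and maximize in $(s,v)$. This gives \eqref{up}. The same argument at $u=0$, where $\kappa'=0$, gives $H'\le M+o(h)$.

For \eqref{low}, Lemma \ref{reg}(c) deals with $|b|>2K\sqrt h$. For the other $b$, take $I'=I$, $s=\xi$ and $v=\zeta-b$. Then use \eqref{Mexp} and $\frac14|\zeta-b|^2+\kappa^\top b\ge\kappa^\top\zeta-|\kappa|^2$.
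\end{proof}

\noindent\textbf{Change of measure.}
From now on $u$ ranges over the annulus $\sqrt h/2\le|u|\le2K\sqrt h$. Put $y_i=a_iu^\top g_i=O(\epsilon)$ and $z_i=1+\tE y_i$. By \eqref{bias}, $\sum|z_i-1|\to0$. Let $Q_u$, with expectation $E_u$, be the product measure whose density with respect to $\tP$ is
\[
\prod_i(1+y_i)/z_i=(1+o(1))e^{Z(u)} .
\]
Let $\upsilon_d$ be the volume of the unit ball. If $\Phi\ge0$ vanishes unless $M\ge h/4$, Fubini's theorem gives
\begin{equation}\label{tilt}
\tE[\Phi;\cE]=\frac{1+o(1)}{\upsilon_d}\int E_u\big[e^{-Z(u)}\Phi;\ \cE,\ |\hat u-u|\le1\big]\,du .
\end{equation}
Each marginal of $Q_u$ has density $1+O(\epsilon)$ with respect to that of $\tP$. Hence $Z(u)$ has variance $(1+o(1))|u|^2$ under $Q_u$. Its mean is $\mu(u)+o(1)$, where
\[
\mu(u)=\sum_i\tE[(1+y_i)\log(1+y_i)-y_i]\sim|u|^2/2,\qquad\nabla\mu(u)=u+o(|u|).
\]
Next,
\[
\xi=\sum_i\frac{a_ig_i}{1+y_i},\qquad\zeta=\frac1{\sqrt n}\sum_i\frac{g_i}{1+y_i},\qquad\kappa=\frac1{\sqrt n}\sum_i\frac{a_i\dot g_i(0)^\top u}{1+y_i}.
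\]
In their means under $Q_u$, the denominators cancel exactly. This is why no skewness term appears. By \eqref{bias} and $\sum a_i=0$, all three means are $o(1)$. The summands of $\xi$ and $\zeta$ are $O(w_iG_i)=O(\epsilon/\sqrt h)$, and their covariances are $\Id+o(1)$. The summands of $\kappa$ are $O(\epsilon w_iG_i)$, so its covariance is $o(1)$.

\begin{lemma}\label{transfer}
Suppose that each event $B_u$ is contained in the union of two events of $Q_u$-probability at most $\pi_0$, one determined by the observations of odd index and one by those of even index. Then, with $z=(y-\mu(u))/\sqrt{2h}$,
\begin{equation}\label{window}
Q_u(B_u,\ |Z(u)-y|\le2)\le Ch^{-1/2}e^{-c|z|}\sqrt{\pi_0}.
\end{equation}
If $y\ge h/4$ and an event $B\subset\cE\cap\{y\le M\le y+1\}$ implies $B_u$ whenever $|u-\hat u|\le1$, then
\[
\tP(B)\le C\Psi e^{h-y}\sqrt{\pi_0}.
\]
\end{lemma}

\begin{proof}
The odd and even parts of $Z(u)$ have bounded summands and variances of order $h$. By the Berry--Esseen theorem, each falls in a given interval of length 4 with probability at most $Ch^{-1/2}$. Conditioning on the other part bounds the left-hand side of \eqref{window} by $Ch^{-1/2}\pi_0$.

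If $|Z(u)-y|\le2$, one of the two parts deviates from its mean by at least $(\sqrt{2h}|z|-3)/2$. Bernstein's inequality and the same conditioning give the bound $Ch^{-1/2}e^{-c|z|}$. The geometric mean of the two bounds is \eqref{window}.

The radial derivative of $\mu$ is of order $\sqrt h$, so $\int e^{-c|z|}du\le Ch^{(d-1)/2}$. The last assertion follows from \eqref{Mexp} and \eqref{tilt}.
\end{proof}

If a centred sum, or a maximum of centred partial sums, exceeds $r$ in norm, then its odd part or its even part exceeds $r/2$. So Bernstein's bound for such an event can serve as $\pi_0$, after a change of constants. We use Lemma \ref{transfer} only in this way, or with $\pi_0=1$. The latter choice gives
\begin{equation}\label{Mtail}
\tP(M>y)\le C\Psi e^{h-y}+O(e^{-2h}),\qquad y\ge h/4 .
\end{equation}

\begin{lemma}\label{llt}
Let $(S_n,R_n)\in\R\times\R^q$ be sums of independent centred vectors that are uniformly bounded by $o(1)$. Let $s_n\to\infty$ and $z_n\to z$. Suppose that the covariance of $(S_n/s_n,R_n)$ converges to that of a centred Gaussian vector $(S,R)$ with $\EE S^2=1$. Then, with $\varphi$ the standard normal density,
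\[
s_n\EE\,\psi(S_n-s_nz_n,R_n)\to\varphi(z)\int\EE[\psi(y,R)\mid S=z]\,dy
\]
for every bounded $\psi$ that vanishes for large $|y|$ and is almost everywhere continuous for the limit measure.
\end{lemma}

\begin{proof}
The function $\chi(y)=(\sin^2y+\sin^2(\sqrt2y))/y^2$ is positive and integrable, and $\hat\chi(t)=\int e^{-ity}\chi(y)dy$ is continuous with compact support. The finite measure $s_n\chi(y)\PP(S_n-s_nz_n\in dy,R_n\in dr)$ has Fourier transform
\[
(\alpha,\theta)\mapsto\frac1{2\pi}\int\hat\chi(t/s_n-\alpha)\,e^{-itz_n}\,\EE e^{itS_n/s_n+i\theta^\top R_n}\,dt .
\]
On the range of integration $t=O(s_n)$, so the summands in the last exponent are uniformly small. The expectation therefore has modulus at most $\exp\{-\frac13\mathrm{Var}(tS_n/s_n+\theta^\top R_n)\}\le Ce^{-ct^2}$. By the central limit theorem and dominated convergence, the transform tends to $\hat\chi(-\alpha)\varphi(z)\EE[e^{i\theta^\top R}\mid S=z]$. Apply L\'evy's continuity theorem and integrate $\psi/\chi$.
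\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
We begin with a computation for two arcs. Let a second arc have vector $a^1$, and let $Z_1,\xi_1,M_1,y_i^1$ be the corresponding quantities. Put $r=\langle a,a^1\rangle$ and $\rho=|u|^2(1-r)=|u|^2|a^1-a|^2/2$. Then
\[
\Delta_1:=Z_1(u)-Z(u)=\sum_i\log\Big(1+\frac{y_i^1-y_i}{1+y_i}\Big),\qquad
\xi_1-\xi=\sum_i\frac{(a_i^1-a_i)g_i}{(1+y_i)(1+y_i^1)} .
\]
The summands are $O(\epsilon)$ and $O(\epsilon/\sqrt h)$, respectively. Expand the logarithm to second order, cancel the factor $1+y_i$ in the means, and use \eqref{bias}. Under $Q_u$ we get
\begin{equation}\label{mom}
\begin{aligned}
E_u\Delta_1&=-\rho+o(1+\rho),&\mathrm{Var}\,\Delta_1&=(2+o(1))\rho,\\
E_u(\xi_1-\xi)&=-(1-r)u+o(1+\sqrt\rho),\quad&\mathrm{Cov}(\xi_1-\xi)&=O(1-r),\\
\mathrm{Cov}(\Delta_1,\xi)&=-(1-r)u+o(\sqrt\rho),&\mathrm{Cov}(\Delta_1,Z(u))&=-\rho+o(|u|\sqrt\rho).
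\end{aligned}
\end{equation}

\emph{(i)} Condition on all the events $\Omega_{J_j}$. In \eqref{tilt}, take $\Phi=\psi(M-h)\,\phi((M_j-M)_j)$, where $\psi$ is the indicator of a bounded interval and $\phi\ge0$ is bounded and Lipschitz. Inserting or removing the events $\cE$ of the arcs changes the integral by $O(h^{d/2}e^{-2h})$.

By \eqref{Mexp}, up to $o(1)$ perturbations, the condition $|\hat u-u|\le1$ becomes $|\xi|\le1$, and $M$ becomes $Z(u)+|\xi|^2/2$. Here $1-r=O(1/h)$, so $\xi_j-\xi$ has mean and covariance $o(1)$. By Lemma \ref{transfer}, we may replace $M_j-M$ by $\Delta_j$ at a cost $o(\Psi)$.

Write $u=|u|e$ and $z=(h-\mu(u))/\sqrt{2h}$. For bounded $z$,
\[
|u|\sim\sqrt{2h},\qquad du=(1+o(1))(2h)^{(d-1)/2}dz\,de .
\]
Large $|z|$ are controlled by \eqref{window}. Apply Lemma \ref{llt} to the centred versions of $Z(u)$ and $(\xi,(\Delta_j)_j)$, with $s_n=\sqrt{2h}$. Since $\mathrm{Cov}(Z(u),\xi)=u+o(|u|)$, the limiting conditional law of $\xi$ is that of $ze$ plus a standard normal vector orthogonal to $e$. Integrated against $\varphi(z)dz$, this is the standard normal law on $\R^d$. By \eqref{mom}, and since $\mathrm{Var}(\Delta_j-\Delta_l)\to\varrho_{jl}$, the limit of $(\Delta_j)_j$ is $(N_j-\varrho_{0j}/2)_j$, independently of the rest. Let $\bar\phi$ be the mean of $\phi$ under this law. Up to $o(\Psi)$, \eqref{tilt} equals
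\[
\frac{(2h)^{d/2-1}e^{-h}}{\upsilon_d}\,\frac{2\pi^{d/2}}{\Gamma(d/2)}\,\bar\phi\int_{|\xi|\le1}\frac{e^{-|\xi|^2/2}}{(2\pi)^{d/2}}\int e^{-s}\psi(s+|\xi|^2/2)\,ds\,d\xi
=\Psi\,\bar\phi\int e^{-s}\psi(s)\,ds .
\]
By \eqref{Mtail}, this extends to $\psi=1_{(y,\infty)}$. With $\phi=1$, the result is the same whether we condition on $\Omega_I$ alone or on all the $\Omega_{J_j}$. Hence all these events have conditional probability tending to one given $M_I>h+y$, and (i) follows.

\emph{(ii)} The variable $M_1$ does not change when $a^1$ is replaced by $-a^1$, so assume $r\ge0$. By symmetry it suffices to bound $\tP(M_1\ge M>h+y)$. By \eqref{Mtail} we may assume that $h(1-r)$, and hence $\rho$, is large.

Work on the events $\cE$ of both arcs, with $|u-\hat u|\le1$. Suppose that $\Delta_1$ is within $\rho/10$ of its mean and $\xi_1-\xi$ is within $\sqrt\rho/10$ of its mean. Since $(1-r)|u|\le\sqrt\rho$, we get $|\xi_1|\le1.2\sqrt\rho$. By \eqref{Mexp},
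\[
M_1-M\le\Delta_1+(\tfrac12+o(1))|\xi_1|^2\le(-0.9+0.72+o(1))\rho<0 .
\]
So $M_1\ge M$ forces one of the two deviations. By \eqref{mom} and $\rho=O(h)$, their Bernstein bounds are $Ce^{-c\rho}$. Apply Lemma \ref{transfer} and sum over unit intervals of values of $M$.

\emph{(iii), first assertion.} By \eqref{low}, on $\cE$ the inequalities $M>h+\eta$ and $W_I\le2h$ force $|\kappa||\zeta|+|\kappa|^2+o(1+|\zeta|^2)\ge\eta$. Recall that $\kappa$ has mean and covariance $o(1)$ under $Q_u$, while those of $\zeta$ are bounded. So Lemma \ref{transfer} applies with $\pi_0\to0$, and the event has probability $o(\Psi)$. By (i), $\PP(h<M\le h+\eta)\le(\eta+o(1))\Psi$. Let $\eta\to0$.

\emph{(iii), second assertion, on $\Omega_I$.} With maxima over $I'\in\cC_\delta(I)$, put
\[
H=\max H',\qquad\Delta^*=\max|F'(u,0,0)-Z(u)|,\qquad D=|\kappa|+\max|\nabla F'(u,0,0)-\nabla F(u,0,0)| .
\]
On $\cE$ and for $|u-\hat u|\le1$, relations \eqref{Mexp} and \eqref{up} give, for large $n$,
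\[
H-M\le\Delta^*+C(D+D^2+D|\zeta|)+o(1+|\zeta|^2)\le\Delta^*+\delta(1+|\zeta|^2)+CD^2/\delta .
\]
Let $\eta\le s\le h$. Then $H-M>s$ forces $\Delta^*>s/4$, or $|\zeta|^2>s/(4\delta)$, or $D^2>c\delta s$.

Under $Q_u$, the partial sums in $\Delta^*$ have summands $O(\epsilon)$. Their variances and absolute means add up to at most $Ch\sum_{\mathcal N_\delta}w_i^2+o(1)\le C\delta+o(1)$, which is below $s/8$ when $\delta\le c\eta$. The partial sums in $D$ have summands $O(\epsilon/\sqrt h)$, total variance $O(1/h)$ and total absolute mean $O(h^{-1/2})$. For large $n$, the Bernstein bounds of the three events are thus at most $Ce^{-c\eta s/\delta}$.

Let $h/2\le y\le h$. Apply Lemma \ref{transfer} with $M\in[y-\eta-j-1,\,y-\eta-j]$ and $s=\eta+j$, and sum over $j\ge0$. Values $M\le h/4+1$ do not contribute, because $H\le M+o(h)$ on $\cE$. Using also \eqref{Mtail}, we obtain
\begin{equation}\label{Htail}
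\tP(H>y,\ M\le y-\eta)\le C\Psi e^{h-y}e^{-c\eta^2/\delta}+O(e^{-2h}),\qquad\tP(H>y)\le C\Psi e^{h-y}.
\end{equation}
Since $W_{I'}/2\le H$ on $\cE$, the case $y=h$ gives the required bound on $\Omega_I$.

\emph{(iii), second assertion, off $\Omega_I$.} Replace each observation with $\tau_i>\epsilon$ by an independent draw from its law under $\tP$. The repaired sample has law $\tP$. In this paragraph $\cE$, $H$, $\widetilde F$ and $\widetilde F'$ refer to it. It is independent of $\Omega_I$ and of
\[
\Xi=\sum_{\tau_i>\epsilon}\log\big(1+C_1\tau_i(1+\sqrt{h/n}\,G_i)\big),\qquad\Xi_0=\sum_{\tau_i>\epsilon}\log(1+C_1\tau_i).
\]
For a large constant $C_1$, we have $F'\le\widetilde F'+\Xi$ on the balls defining $H'$, and $F'\le\widetilde F'+\Xi_0$ there when $b=0$. The removed terms, each $O(\epsilon)$, are absorbed because $\tau_i>\epsilon$. Since $\sqrt{h/n}\,G_i\le\tau_i$, we have $\Xi\le2\Xi_0$. By \eqref{eps} and $\sum\EE[\tau_i^2;\tau_i>\epsilon]=o(h)$,
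\[
\EE[e^\Xi;\Omega_I^c]\to0,\qquad\EE e^{2\Xi_0}=e^{o(h)} .
\]
We bound the probability of $\{\max W_{I'}>2h\}\cap\Omega_I^c\cap\cE$ in three cases.

If $\Xi_0\le h/4$, then $\Xi\le h/2$. By Lemma \ref{saddle}, $F'$ is negative on the sphere $|(u,v)|=10K\sqrt h$, so concavity gives $W_{I'}/2\le H+\Xi$. By independence and \eqref{Htail}, the probability is at most $C\Psi\,\EE[e^\Xi;\Omega_I^c]=o(\Psi)$.

If $h/4<\Xi_0\le h$, the same argument with $b=0$ gives $W_{I'}/2\le\frac12|\nabla\widetilde F(0)|^2+o(h)+\Xi_0$. Bernstein's inequality along the directions of an arbitrarily fine finite net gives $\tP(\frac12|\nabla\widetilde F(0)|^2>y)\le e^{-y+o(h)}$ for $y\le h$. The probability is therefore at most
\[
e^{-h+o(h)}\EE[e^{\Xi_0};\Xi_0>h/4]\le e^{-5h/4+o(h)} .
\]

Finally, $\PP(\Xi_0>h)\le e^{-2h+o(h)}$. All three bounds are $o(\Psi)$, and (iii) is proved.

\emph{(iv)} Define $M^*$ like $M$, using only the indices of $O$, both in the sum and in the truncation event. Under $\tP$,
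\[
|M-M^*|\le R:=2K\sqrt h\,\Big|\sum_{i\notin O}a_ig_i\Big|+4K^2h\sum_{i\notin O}a_i^2|g_i|^2 .
\]
The variable $R$ is independent of $M^*$. By \eqref{bias} and Bernstein's inequality, $R\to0$ in probability and $\tE e^{4R}=O(1)$. Hence
\[
\tP(M^*>s)\le2\tP(M>s-1)\le C\Psi e^{h-s},\qquad h/3\le s\le h+y .
\]
On $\Omega_I$, the symmetric difference of $\{M>h+y\}$ and $\{M^*>h+y\}$ is contained in
\[
\{|M-h-y|\le\eta\}\cup\{R>\eta,\ M^*>h+y-R\}.
\]
By (i), the first event has probability at most $(C\eta+o(1))\Psi$. The second has probability at most $C\Psi\,\tE[e^R;R>\eta]+\tP(R>h/2)=o(\Psi)$. By independence, $\PP(M^*>h+y,\ \Omega_I^c)\le\PP(M^*>h+y)\PP(\Omega_I^c)=o(\Psi)$. Let $\eta\to0$.

\emph{(v)} This follows from Lemma \ref{reg}(c), because $\{M_I>h\}\subset\Omega_I$ and $h/k\to0$.
\end{proof}

\end{document}
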